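# The zero temperature overlaps of random K-SAT and the Krzakala–Martin prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform measure on the optimal assignments of a random $K$-SAT formula with a Poisson number of clauses. For every $K\ge2$ and every clause density $\alpha$, each subsequential limit of the overlaps is a mixture of Ruelle cascades. No perturbation is added. For large $K$ and $(1+e^{-cK})2^K\log 2\le\alpha\le e^{cK}2^K$, where $c>0$ is a small constant, we prove a prediction of Krzakala and Martin: the overlap of two random ground states converges to a constant, although distant ground states coexist with a probability that does not vanish. In this range the overlaps do not oscillate with the system size, in contrast with the discrete random energy model.

## 1. Introduction

In Parisi's theory, the weights of the valleys of a mean field spin glass have universal statistics [1, 2]. The probability that $k$ independent samples fall in the same valley depends on a single parameter $m$:

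$$Y_k=\prod_{j=1}^{k-1}\frac{j-m}{j}.\tag{1}$$

Derrida and Mottishaw [3] showed that (1) fails for the random energy model with integer energies (the DREM). Its overlaps oscillate with the system size, and at zero temperature the weight is shared equally by a finite number of tied ground states. They asked whether something similar happens in $K$-SAT, where the energies are also integers and the ground state is degenerate.

Krzakala and Martin [4] had argued that, in models such as MAX-SAT, ties are invisible in the overlaps. Valleys of equal energy should have very different entropies, so that one of them contains almost all the ground states. They predicted a trivial overlap distribution, both among ground states and among states of bounded excitation energy. Their argument assumes that there are finitely many low valleys and that the differences of their entropies have Gaussian fluctuations. Our goal is to study the question without these assumptions.

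There are $N$ variables $\sigma_i=\pm1$. A literal $(i,J)$ is true if $\sigma_i=J$. A clause is an ordered $K$-tuple of literals, and it is violated if all of them are false. Each of the $(2N)^K$ clauses appears in the formula $\Phi$ an independent Poisson number of times, with mean

$$\lambda=aN^{1-K},\qquad a=\alpha2^{-K}.$$

Thus $\Phi$ has $\alpha N$ clauses on average. Let $H(\sigma)$ be the number of violated clauses, and let $E_0=\min H$. Fix an integer $\Delta\ge0$. The replicas $\sigma^1,\sigma^2,\dots$ are independent and uniform on

$$\mathcal S=\{\sigma:\ H(\sigma)\le E_0+\Delta\}.$$

For $\Delta=0$ these are the ground states, which are the solutions when $\Phi$ is satisfiable. We write $\langle\cdot\rangle$ for the average over replicas and $\mathbb E$ for the average over disorder. The overlaps are $R_{ll'}=N^{-1}\sum_i\sigma_i^l\sigma_i^{l'}$.

The Ghirlanda–Guerra identities [5] state that

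$$n\,\mathbb E[G\,g(R_{1,n+1})]=\mathbb E[G]\,\mathbb E[g(R_{12})]+\sum_{l=2}^n\mathbb E[G\,g(R_{1l})]\tag{2}$$

for all $n$, all continuous $g$, and all continuous functions $G$ of the overlaps of the first $n$ replicas. We use the following known classification ([6] and [7, Chapter 2]). An exchangeable positive semidefinite array with unit diagonal that satisfies (2) is nonnegative and ultrametric. Its law is determined by the law $\zeta$ of $R_{12}$, and is called the *Ruelle cascade* with order parameter $\zeta$. For $q<1$ and $m=\zeta([-1,q])$, the relation $R_{ll'}>q$ divides the replicas into classes. There is one class if $m=0$. There are infinitely many, with Poisson–Dirichlet weights satisfying (1), if $0<m<1$. All classes are singletons if $m=1$.

**Theorem 1.** *For every $K\ge2$, $\alpha>0$ and $\Delta\ge0$, each subsequential limit in law of $(R_{ll'})$ is a mixture of Ruelle cascades.*

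In particular, the ground states are asymptotically ultrametric, and every limit satisfies (1) averaged over a random real $m\in[0,1]$. We do not show, in this generality, that $\zeta$ is deterministic or independent of the subsequence. The theorem nevertheless proves the claim of [4] under its hypothesis of finitely many valleys.

**Corollary.** *Fix $q<1$. Suppose that $\mathcal S$ is covered by $n_N$ sets, inside each of which all overlaps are at least $q$, and that the sequence $(n_N)$ is tight. Then $\mathbb P(R_{12}\le q')\to0$ for every $q'<q$.*

Our main result removes this hypothesis in a range of unsatisfiable densities.

**Theorem 2.** *Let $c=10^{-5}$. There is $K_0$ such that the following holds if $K\ge K_0$ and*

$$(1+e^{-cK})\,2^K\log2\ \le\ \alpha\ \le\ e^{cK}\,2^K.\tag{3}$$

*(a) There is a constant $q=q(K,\alpha)$ such that $R_{12}\to q$ in probability, for every fixed $\Delta\ge0$.*

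*(b) The probability that $\Phi$ has two ground states at Hamming distance larger than $N/1000$ has a positive lower limit.*

For large $K$ the satisfiability threshold is $2^K\log2-O(1)$ [8]. The range (3) therefore begins at an exponentially small relative distance above it.

In diluted models, identities such as (2) are usually obtained by perturbing the Hamiltonian [9, 10]. This is harmless for the extensive free energy and ground state energy, for which Mézard–Parisi formulas have recently been proved [11, 12, 13]. It cannot be used here, since a perturbation changes the relative weights of tied valleys. For satisfiable formulas, Poisson–Dirichlet weights were predicted in [14]. A nontrivial overlap distribution was proved in [15] for the satisfiable condensed phase of regular NAE-SAT with large $K$.

In section 2 we prove Theorem 1, using small subformulas of $\Phi$ in place of a perturbation. In section 3 we divide the low energy assignments into valleys. In section 4 we count the valleys and describe their interior. In section 5 we show that the overlap has a deterministic limit. "With high probability" means with probability tending to one as $N\to\infty$. Constants $C$ may depend on all fixed parameters.

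## 2. How to obtain the overlap identities at zero temperature

In this section we show that every limit of the overlaps satisfies (2), conditionally on certain local statistics. Throughout the paper we use the Mecke formula for Poisson variables,

$$\mathbb E\sum_{\mathbf c\text{ in }\Phi}G(\mathbf c,\Phi-\mathbf c)=\lambda^k\sum_{\mathbf c}\mathbb E\,G(\mathbf c,\Phi).\tag{4}$$

The left sum is over ordered $k$-tuples of distinct clause occurrences in $\Phi$. The right sum is over all $k$-tuples of clauses.

### 2.1. Stars

Fix $p,r\ge1$ and $J\in\{\pm1\}^p$. A *star* consists of $p+r$ clauses, each beginning with the positive literal of a common variable $y$. For $j\le p$, the second literal of the $j$-th clause is $(x_j,J_j)$. Every other position holds the positive literal of a variable used nowhere else in the star. We call $x_1,\dots,x_p$ external and the other variables internal.

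Put $b=(2^{K-1}-1)^{-1}$. Given the external spins, the number of ways to satisfy the star is proportional to

$$1+(1-2^{1-K})^{p+r}\prod_{j\le p}(1+bJ_jx_j),$$

where the two terms correspond to $y=1$ and $y=-1$. It is therefore proportional to

$$w_J(x)=1+\delta\,\varphi_J(x),\qquad\varphi_J(x)=\prod_{j\le p}(1+bJ_jx_j)-1.$$

Here $\delta=\delta_{p,r}\in(0,\frac12]$ tends to zero as $r\to\infty$. A star thus acts as a weak, purely entropic interaction between $p$ spins. Product interactions of a similar form were added as a perturbation in [10].

A *copy* of the star is an injective placement of its variables in $\{1,\dots,N\}$ such that the clauses of $\Phi$ meeting the internal variables are exactly those of the star, each present once. Let $n_0$ be the number of internal variables, and put $\kappa=a^{p+r}e^{-K\alpha n_0}$. For functions $u=(u_J)$ of the external spins, define

$$A_u(\sigma)=\frac1{2^p\kappa N}\sum_J\sum_{\text{copies}}u_J(\sigma_{x_1},\dots,\sigma_{x_p}).$$

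A variable is internal in a bounded number of copies. Hence $A_u$ is bounded, and it changes by $O(1/N)$ when a clause is added, uniformly in $\sigma$.

**Lemma 1.** *Let $G$ be a continuous function of the overlaps of $\sigma^1,\dots,\sigma^n$ and of finitely many statistics $A_{u'}(\sigma^l)$, $l\le n$, possibly belonging to different stars. Then*

$$\mathbb E\langle G\,A_u(\sigma^1)\rangle=\mathbb E\,\frac{\big\langle G\,u(\sigma^1)\prod_{l\le n}w(\sigma^l)\big\rangle}{\langle w\rangle^n}+o(1).\tag{5}$$

*On the right, $u$ and $w$ are evaluated at a uniform $J$ and at $p$ independent uniform sites, all independent of $\Phi$.*

*Proof.* Setting the centres of all copies to $+1$ satisfies their clauses and violates no new clause. An assignment in $\mathcal S$ therefore violates at most $\Delta$ clauses belonging to copies. So, with a total error $O(1/N)$, we may condition the term of each copy on the left of (5) on the event that all $n$ replicas satisfy that copy.

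Now apply (4). The sum over copies becomes $\lambda^{p+r}$ times a sum over placements whose internal variables are isolated in $\Phi$, and the star is added to $\Phi$. This addition does not change $E_0$. Conditionally on satisfying the star, the spins other than the internal ones have their law in $\Phi$, tilted by $w$. The arguments of $G$ change by $O(1/N)$.

Up to $o(1)$, the resulting term does not depend on the positions of the internal variables. The fraction of isolated variables tends to $e^{-K\alpha}$ in probability. Since $n_0+p=1+(K-1)(p+r)$, the number of placements multiplied by $\lambda^{p+r}$ is $(1+o(1))\kappa N$ in probability, and is always $O(N)$. Coincidences among the sites contribute $O(1/N)$. ∎

### 2.2. Proof of Theorem 1

Averaging over the signs and the sites gives

$$\mathbb E\,\varphi(\sigma^l)=0,\qquad\mathbb E\,\varphi(\sigma^l)\varphi(\sigma^{l'})=g_p(R_{ll'}),\qquad g_p(R)=(1+b^2R)^p-1.$$

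We use (5) in two ways. First take $u=\varphi/(\delta w)$, and write $Z_{p,r}(l)=A_u(\sigma^l)$. Expanding in $\delta$ gives

$$\big|\mathbb E\langle G\,(Z_{p,r}(1)-D_{p,n})\rangle\big|\le C_{p,n}\,\delta_{p,r}\|G\|_\infty+o(1),\tag{6}$$

where

$$D_{p,n}=\sum_{l=2}^ng_p(R_{1l})-n\,g_p(R_{1,n+1}).$$

Next take $u=1$. The statistic $A_1$ does not depend on $\sigma$. The choices $G=1$ and $G=A_1$ show that $A_1\to1$ in $L^2$. For $n=1$, (5) therefore becomes

$$\mathbb E\langle G\rangle=\mathbb E\frac{\langle Gw\rangle}{\langle w\rangle}+o(1),$$

a form of the stochastic stability of [16]. The term of order $\delta$ averages to zero. The term of order $\delta^2$ gives

$$\big|\mathbb E\langle G(\sigma^1)\,(g_p(R_{12})-g_p(R_{23}))\rangle\big|\le C_p\,\delta_{p,r}\|G\|_\infty+o(1).\tag{7}$$

Pass to a further subsequence along which all the $R_{ll'}$ and $Z_{p,r}(l)$ converge jointly in law, and keep the same notation for the limit. Its law is invariant under permutations of the replicas. Let $\mathcal F_n$ be generated by the variables whose replica indices are at most $n$. By approximation, (6) and (7) hold in the limit for all bounded $G$ measurable with respect to $\mathcal F_n$ and $\mathcal F_1$, respectively.

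Let $r\to\infty$. By (6) and symmetry, $Z_{p,r}(l)$ converges in $L^1$ to a bounded variable $Z_p(l)$, and

$$Z_p(1)=\mathbb E[D_{p,n}\mid\mathcal F_n]\qquad\text{for every }n.\tag{8}$$

By (7),

$$\mathbb E[Z_p(1)g_p(R_{12})]=\mathbb E[Z_p(1)g_p(R_{23})].$$

Call this number $t$. Equation (8) with $n=1$ gives $\mathbb E[Z_p(1)^2]=-t$. With $n=2$ it gives

$$\mathbb E[Z_p(1)Z_p(2)]=\mathbb E\big[Z_p(2)\,(g_p(R_{12})-2g_p(R_{13}))\big]=t-2t=-t.$$

Thus $\mathbb E(Z_p(1)-Z_p(2))^2=0$, and $Z_p(l)=Z_p$ does not depend on the replica.

Condition on the sequence $(Z_p)_{p\ge1}$, which is $\mathcal F_1$-measurable and invariant under permutations. The overlap array remains exchangeable and positive semidefinite. By (8) with $n=1$, the conditional mean of $g_p(R_{12})$ is $-Z_p$. By (8) for general $n$, the conditional law satisfies (2) with $g=g_p$, almost surely for a countable dense set of functions $G$. The $g_p$ and the constants span the polynomials, so (2) holds for all continuous $g$ and $G$. The conditional law is therefore a Ruelle cascade. ∎

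### 2.3. Proof of the Corollary

If the conclusion fails, some subsequential limit has $\zeta([-1,q'])>0$ with a probability $\pi>0$. On this event the relation $R_{ll'}>q'$ has infinitely many classes. Fix $k$. For $n$ large, with probability at least $\pi/2$, the first $n$ replicas include $k$ whose mutual overlaps are all smaller than $q$. This is an open event, so $\liminf\mathbb P(n_N\ge k)\ge\pi/2$ along the subsequence. Since $k$ is arbitrary, this contradicts tightness. ∎

## 3. Nearby versus distant assignments

From now on we assume (3) and take $K$ large. We show that low energy assignments form separated valleys in which most variables are rigid. Put

$$f=e^{-K/1000},\qquad\theta=f^{1/100}=e^{-cK},\qquad\xi=2^{-K/3}.$$

Then $(1+\theta)\log2\le a\le1/\theta$. Let $\Lambda(\varepsilon)=1-\varepsilon+\varepsilon\log\varepsilon$, and define $\varepsilon\in(0,1)$ by $a\Lambda(\varepsilon)=\log2-\xi$. Since $\Lambda(\varepsilon)\le(1-\varepsilon)^2$,

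$$a(1-\varepsilon)^2\ge0.6,\qquad1-\varepsilon\ge\theta.\tag{9}$$

An assignment $\tau$ is *low* if $H(\tau)\le\varepsilon aN$. We write $d$ for the Hamming distance and $\tau^S$ for $\tau$ flipped on the set $S$.

For a set $F$ of variables, define $\Psi_\tau(F)$ as a sum over the clauses of $\Phi$. A clause contributes zero if it has a literal outside $F$ that is true under $\tau$. Otherwise, let $k$ be the number of its positions whose variable is in $F$. It contributes $2-k$ if $\tau$ satisfies it, and $-k$ if $\tau$ violates it.

**Lemma 2.** *There is $\eta_0\in(0,f]$ such that, with high probability, $\Phi$ has the following properties.*

1. *$\theta^2aN\le E_0\le(\varepsilon a-\eta_0)N$, and at most $e^{2\xi N}$ assignments are low.*
2. *No two low assignments are at a distance in $[fN,N/1000]$.*
3. *Two low assignments at a distance larger than $N/1000$ violate at most $\sqrt f\,aN$ clauses in common.*
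4. *If $\tau$ is low and $|X|\le fN$, at most $\sqrt f\,aN$ clauses meet $X$ and have no literal outside $X$ that is true under $\tau$.*
5. *If $\tau$ is low and $fN\le|F|\le3fN$, then $\Psi_\tau(F)>\sqrt K\,|F|$.*

*We call such a formula good. For any given $n=n(N)\le\eta_0N$, with high probability every formula obtained by deleting $n$ clauses from $\Phi$ is good.*

*Proof.* We use the theorem of Achlioptas, Naor and Peres [17]: there is a sequence $\delta_K=O(K2^{-K/2})$ such that, for every $\varepsilon'\in[0,1)$ with $a\Lambda(\varepsilon')<(1-\delta_K)\log2$, one has $E_0\le(\varepsilon'a+o(1))N$ with high probability. It is stated there for a fixed number of clauses, and the Poisson fluctuations change $E_0$ by $o(N)$. Taking $\varepsilon'$ slightly below $\varepsilon$ gives the upper bound on $E_0$. The lower bound follows from a union bound, because $a\Lambda(\theta^2)>\log2$.

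For the other properties we use planting, as in [18]. Let $\mathbb P_\tau$ be the law in which the intensities of the clauses violated by $\tau$ are multiplied by $\varepsilon$. The bound $\mathbf 1\{\tau\text{ low}\}\le\varepsilon^{H(\tau)-\varepsilon aN}$ gives, for any events $\mathcal A_\tau$,

$$\mathbb E\,\#\{\tau\text{ low}:\mathcal A_\tau\text{ holds}\}\le e^{\xi N}\max_\tau\mathbb P_\tau(\mathcal A_\tau).\tag{10}$$

With Markov's inequality, this completes property 1.

For property 2, let $\tau$ be the member of the pair with the higher energy, and let the other be $\tau^S$. Put $x=|S|/N$ and $z=(1-x)^K$. Under $\mathbb P_\tau$, the variable $H(\tau^S)-H(\tau)$ is a difference of independent Poisson variables with means $aN(1-z)$ and $\varepsilon aN(1-z)$. By (9), it is nonpositive with probability at most

$$\exp\big(-aN(1-z)(1-\sqrt\varepsilon)^2\big)\le\exp\big(-0.09\,N\min(Kx,1)\big).$$

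There are at most $\exp(Nx\log(e/x))$ sets $S$. For $f\le x\le10^{-3}$,

$$x\log(e/x)+\xi\le0.02\min(Kx,1),\tag{11}$$

so (10) proves property 2.

For property 3, let $Q$ count the clauses violated by both $\tau$ and $\tau'$. Now $z\le f$, and

$$\varepsilon^{-2\varepsilon aN}\,\mathbb E\big[\varepsilon^{H(\tau)+H(\tau')}e^Q\big]\le\exp\big(-2aN\Lambda(\varepsilon)+4azN\big).$$

The expected number of offending pairs is thus at most $\exp(N(2\xi+4af-a\sqrt f))$.

For property 4, the count under $\mathbb P_\tau$ is Poisson with mean at most $3aKfN$. It exceeds $\sqrt f\,aN$ with probability at most $\exp(-a\sqrt fN+6aKfN)$. There are $\exp(O(Kf)N)$ sets $X$, so (10) applies.

For property 5, put $x=|F|/N$. Among the clauses with one position in $F$, those contributing $+1$ have total intensity $aNKx(1-x)^{K-1}$. Those contributing $-1$ have $\varepsilon$ times this intensity. For $k\ge2$, the clauses with $k$ positions in $F$ and no true literal outside $F$ have intensity at most $aN(2Kx)^k/k!$, and each contributes at least $-k$. For $s=(1-\varepsilon)/3$ we have

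$$e^{-s}-1+\varepsilon(e^s-1)\le-(1-\varepsilon)^2/6.$$

By (9), and since $aKx\le3Kf/\theta$ is small,

$$\frac1N\log\mathbb E_\tau e^{-s\Psi_\tau(F)}\le-0.1\,Kx(1-x)^{K-1}+O(aK^2x^2)\le-0.09\,Kx.$$

Markov's inequality, (10) and (11) prove property 5.

Except for the upper bound on $E_0$, each property fails with probability at most $e^{-c'N}$ for some $c'>0$. By (4), the expected number of sets of $n$ clauses whose deletion causes such a failure is at most $Ce^{-c'N}(\alpha N)^n/n!$. This tends to zero once $\eta_0$ is small enough. The upper bound on $E_0$ is preserved by deletions. ∎

In a good formula, $d(\sigma,\tau)<fN$ is an equivalence relation on the low assignments. Its classes are the *valleys*. The *bottom* of a valley is the smallest energy of its members.

The function $\Psi_\tau$ bounds energy differences. If $S\subset F$ and $T\cap F=\emptyset$, then

$$H(\tau^{S\cup T})-H(\tau^S)\ge\Psi_\tau(F\cup T)-\Psi_\tau(F).\tag{12}$$

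We check this clause by clause, with truth values referring to $\tau$. If the clause has no true literal outside $F$, its contribution on the right is minus its number of positions in $T$, and the inequality is clear. Otherwise $\tau^S$ satisfies it, so its contribution on the left is nonnegative. Its contribution on the right is then positive only if it has a single position in $F\cup T$, which lies in $T$ and holds its only true literal. In that case both contributions equal one.

For low $\tau$, let $F(\tau)$ minimize $\Psi_\tau(F)-\sqrt K|F|$ over $|F|\le3fN$. Here and below, ties are broken by a fixed rule. By property 5, $|F(\tau)|<fN$. By minimality,

$$\Psi_\tau(F)-\Psi_\tau(F(\tau))\ge\sqrt K\,|F\setminus F(\tau)|\qquad\text{if }F\supset F(\tau),\ |F|\le3fN.\tag{13}$$

Call $\sigma$ *stable* if $H(\sigma')\ge H(\sigma)-d(\sigma,\sigma')$ for all $\sigma'$. Ground states are stable. Equations (12) and (13) imply that

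$$\text{every stable assignment in the valley of }\tau\text{ agrees with }\tau\text{ outside }F(\tau).\tag{14}$$

Indeed, undoing the disagreements outside $F(\tau)$ would lower the energy by at least $\sqrt K$ per spin.

## 4. The valleys

### 4.1. The number of valleys

Let $\mathcal N_j$ be the number of valleys whose bottom is at most $E_0+j$. As in the DREM, it grows at most exponentially in $j$, uniformly in $N$.

**Lemma 3.** *For every integer $j\ge1$, possibly depending on $N$,*

$$\mathbb P\big(\Phi\text{ is good and }\mathcal N_j\ge\theta^{-8j}\big)\le\theta^j.$$

*Proof.* Let $X_k$ count the ordered $k$-tuples $\mathbf c$ in $\Phi$ such that the lexicographically first ground state of $\Phi-\mathbf c$ violates every clause of $\mathbf c$. By (4), $\mathbb EX_k=(aN)^k$. We show that each valley contributes many such tuples.

Suppose that $\Phi$ is good and that $\theta^{-4k}\le\mathcal N_j<\theta^{-4(k+1)}$, with $k\ge2j$. Property 1 gives $Kk\le fN$. Choose a minimizer $\tau_i$ in each of these valleys, and fix $i$. Draw $k$ clauses in succession, each uniformly among the clauses violated by $\tau_i$ that share no variable with the previous ones. By properties 1 and 4, there are at least $\theta^2aN/2$ choices at each step.

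Let $\sigma$ be a ground state of $\Phi-\mathbf c$, and suppose it violates $k'$ clauses of $\mathbf c$. Then

$$H(\sigma)-k'\le H(\tau_i)-k.$$

Hence $\sigma$ lies in one of the $\mathcal N_j$ valleys, and $k'\ge k-j\ge k/2$. If it lies in valley $i$, then $k'=k$.

Suppose it lies in another valley $i'$. The clauses of $\mathbf c$ are disjoint, so $\sigma$ is stable for $\Phi$. By (14), at least $k/2$ clauses of $\mathbf c$ either are violated by $\tau_{i'}$ or meet $F(\tau_{i'})$. By properties 3 and 4, each draw produces such a clause with conditional probability at most $4\sqrt f/\theta^2=4\theta^{48}$. The probability that this happens $k/2$ times for some $i'\ne i$ is at most

$$\theta^{-4(k+1)}\,2^k\,(4\theta^{48})^{k/2}\le\tfrac12.$$

Thus, for at least $\frac12(\theta^2aN/2)^k$ tuples, all the ground states of $\Phi-\mathbf c$ lie in valley $i$ and violate all of $\mathbf c$. Different valleys give different tuples, so

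$$X_k\ge\tfrac12\,\theta^{-4k}\,(\theta^2aN/2)^k.$$

By Markov's inequality, this has probability at most $2(2\theta^2)^k$. Summing over $k\ge2j$ proves the lemma. ∎

In particular, $\mathcal N_\Delta$ is tight. The Corollary, with $q=1-2f$ and $q'=0.998$, now shows that

$$\text{one valley contains a fraction }1-o(1)\text{ of }\mathcal S,\text{ in probability.}\tag{15}$$

### 4.2. Ties between valleys

We prove Theorem 2(b). Let $B$ be the fraction of variables on which all ground states agree. A clause $c$ of $\Phi$ is violated by some ground state of $\Phi$ exactly when it is violated by every ground state of $\Phi-c$. Both statements say that deleting $c$ lowers $E_0$. By (4),

$$\frac1{aN}\,\mathbb E\,\#\{c\text{ in }\Phi:\ c\text{ is violated by some ground state}\}=\mathbb EB^K.\tag{16}$$

Suppose that $\Phi$ is good and $\mathcal N_0=1$. Then (14) gives $B\ge1-f$. By (14) and property 4, the count in (16) is at most $(\varepsilon+\sqrt f)aN$. In all cases, it is at most the total number of clauses.

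Writing $\pi_N=\mathbb P(\Phi\text{ is good and }\mathcal N_0\ge2)$, we obtain

$$(1-\pi_N)(1-f)^K\le\varepsilon+\sqrt f+2^K\pi_N+o(1).$$

Since $1-\varepsilon\ge\theta$, this gives $\liminf\pi_N\ge\theta/(2^{K+1}+2)>0$. ∎

### 4.3. The interior of a valley

Consider a valley $V$ whose bottom is at most $E_0+\eta_0N$. Its minimizers are stable, because any assignment of smaller energy is at distance larger than $N/1000$.

Let $D(V)$ be the set of variables on which the stable members of $V$ do not all agree. Outside $D(V)$ they have common values. A clause is *active* if all its literals outside $D(V)$ are false under these values. It is a *link* if it is active and contains at least two variables of $D(V)$.

The links divide $D(V)$ into connected components. When the other variables have their common values, $H$ is a constant plus a sum of functions of the separate components. Let $\mathcal B_L(V)$ be the union of the components that have at least $L$ links.

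**Lemma 4.** *Let $\gamma>0$. For every sufficiently large fixed $L$, with high probability $|\mathcal B_L(V)|\le\gamma N$ for all valleys with bottom at most $E_0+e^{-L}N$.*

*Proof.* An *$L$-tree* is a set of $L$ links, connected through $D(V)$, whose incidence graph with all its variables is a tree. Put $k=\lceil e^{-L}N\rceil$ and $n=kL$. Take $L$ so large that $3n\le\eta_0N$. We first show that, with high probability, none of these valleys has $k$ variable-disjoint $L$-trees.

By Lemmas 2 and 3, we may assume that $\Phi$ is good, that it stays good after any deletion of $n$ clauses, and that $\mathcal N_{3n}<\theta^{-24n}$. Suppose that $V$ has $k$ disjoint $L$-trees. Let $P$ be their union, and put $\Phi^-=\Phi-P$.

List one minimizer from each valley of $\Phi^-$ with bottom at most $E_0(\Phi^-)+2n$. This list depends only on $\Phi^-$. In $\Phi$, its members have energy at most $E_0+3n$ and lie in different valleys. Hence the list has fewer than $\theta^{-24n}$ members. The set $V$ is contained in one of the listed valleys. Let $\tau$ be its minimizer, and compute $\Psi_\tau$ and $F=F(\tau)$ in $\Phi^-$.

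We next show that $D(V)$ is almost contained in $F$. Let $\deg_P(X)$ count the incidences between a set $X$ of variables and the clauses of $P$. Choose $F'$ to minimize

$$\Psi_\tau(F')-2|F'|-\deg_P(F')$$

over $F'\supset F$ with $|F'|\le3fN$. As $P$ is a forest, $\deg_P(X)\le|X|+n$. Comparing $F'$ with $F$ and using (13), we get

$$|F'\setminus F|\le\frac n{\sqrt K-3}.\tag{17}$$

In particular $|F'|\le2fN$. Let $\tau^S$ be a stable member of $V$, and put $T=S\setminus F'$. By (12) and the minimality of $F'$, undoing the flips on $T$ lowers the energy of $\Phi^-$ by at least $2|T|+\deg_P(T)$. It therefore lowers $H$ by at least $2|T|$, and stability forces $T=\emptyset$. Thus $D(V)\subset F'$, and every literal of $P$ outside $F'$ is false under $\tau$.

Root each tree at a variable of $D(V)$. Each clause has one entry variable, nearest to the root, and $K-1$ new variables. At least one new variable lies in $D(V)$. Call the clause exceptional if one of its new variables lies in $F'\setminus F$. By (17), at most $n/(\sqrt K-3)$ clauses are exceptional. Every other clause has a new variable in $F$, and each of its new literals is either on $F$ or false under $\tau$.

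For given $(\tau,F)$, we bound the total intensity of the forests with these properties.

- The roots can be chosen in $\binom Nk\le e^{2n}$ ways.
- The numbers of child clauses of the successive variables, in breadth-first order, can be chosen in at most $\binom{Kn+n}n\le(e(K+1))^n$ ways.
- The exceptional clauses can be designated in at most $2^n$ ways.
- Given its entry variable, an exceptional clause has intensity at most $2K(2N)^{K-1}\lambda=Ka2^K$.
- Given its entry variable, any other clause has intensity at most $2K^2(2fN)((1+f)N)^{K-2}\lambda\le4K^2af(1+f)^K$.

The total is at most $(af\,e^{O(\sqrt K)})^n$, with an absolute implied constant. Apply (4) and sum over the list. The probability that $P$ exists is at most

$$o(1)+\big(\theta^{-24}af\,e^{O(\sqrt K)}\big)^n\le o(1)+f^{n/2}.$$

This proves the first assertion.

Now take a maximal family of disjoint $L$-trees of $V$. Its set $X$ of variables has size at most $KLk$. With high probability the sum of the squared degrees in $\Phi$ is $O(N)$. By Cauchy–Schwarz, for every set $Y$ of variables,

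$$\#\{\text{clauses meeting }Y\}\le C\sqrt{N|Y|},\tag{18}$$

where $C$ depends only on $K$ and $\alpha$.

Delete the links meeting $X$, and consider the remaining component of a variable $v\in\mathcal B_L(V)$. If it has at least $L$ links, maximality implies that $v$ is within $L$ steps of a cycle with at most $L$ clauses. Here a repeated variable in a clause counts as a cycle. With high probability there are only $o(N)$ such variables in $\Phi$. Otherwise the component has at most $KL$ variables and meets a deleted link. By (18),

$$|\mathcal B_L(V)|\le CK^2L\sqrt{NKLk}+o(N).$$

This is at most $\gamma N$ when $L$ is large. ∎

### 4.4. The local magnetizations

Let $I_v$ be the set of variables that can be reached from $v$ through at most $L$ clauses. Call $v$ *regular* if at most $M$ clauses meet $I_v$. In that case $|I_v|\le M'=KM+1$. A given variable lies in $I_v$ for at most $(1+KM)^L$ regular $v$.

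Given $\sigma$, the *local minimizers* at $v$ are the assignments that minimize $H$ among those equal to $\sigma$ outside $I_v$. For regular $v$, let $m_v(\sigma)$ be the average of their spins at $v$. For the other $v$, put $m_v(\sigma)=0$.

**Lemma 5.** *Given $\gamma>0$, one can choose $L$, $M$, $C$ and $\eta\in(0,\eta_0]$ so that the following holds with high probability. At most $\gamma N$ variables are not regular. Each valley $V$ with bottom at most $E_0+\eta N$ satisfies $|\mathcal B_L(V)|\le\gamma N$ and has a vector $m^V\in[-1,1]^N$ such that*

$$\#\{v\notin\mathcal B_L(V):\ m_v(\sigma)\ne m_v^V\}\le C\sqrt{N(H(\sigma)-E_0)}\tag{19}$$

*for all $\sigma\in V$ with $H(\sigma)\le E_0+\eta N$.*

*Proof.* Choose $L$ by Lemma 4, and then $M$ large enough for the first assertion. Put $t=1/(M'+1)$ and $\eta=\min(e^{-L},t\eta_0)$.

As in Ekeland's principle [19], let $\tilde\sigma$ minimize $H(\cdot)+t\,d(\sigma,\cdot)$. Then $H(\tilde\sigma)\le H(\sigma)$ and $d(\sigma,\tilde\sigma)\le(H(\sigma)-E_0)/t$, so $\tilde\sigma\in V$. Moreover,

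$$H(\sigma'')\ge H(\tilde\sigma)-t\,d(\tilde\sigma,\sigma'')\qquad\text{for all }\sigma''.$$

In particular $\tilde\sigma$ is stable. Let $\sigma'$ be a local minimizer for $\tilde\sigma$ at a regular $v$. It lies in $V$, and for $\sigma''\ne\sigma'$,

$$H(\sigma'')\ge H(\sigma')-t\big(M'+d(\sigma',\sigma'')\big)\ge H(\sigma')-d(\sigma',\sigma'').$$

So all these local minimizers are stable, and they have the common values outside $D(V)$.

If $v\notin D(V)$, then $m_v(\tilde\sigma)$ is the common value at $v$. If $v\in D(V)\setminus\mathcal B_L(V)$, its component lies inside $I_v$. Then $m_v(\tilde\sigma)$ is the average spin at $v$ over the minimizers of the energy of that component. In both cases the value depends only on $V$, and we call it $m_v^V$. We put $m_v^V=0$ if $v$ is not regular or lies in $\mathcal B_L(V)$.

Finally, $m_v(\sigma)=m_v(\tilde\sigma)$ unless a clause meeting $I_v$ contains a variable where $\sigma$ and $\tilde\sigma$ differ. The bound (18) gives (19). ∎

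## 5. The interpolation approach

It remains to show that the magnetizations give a deterministic overlap which does not oscillate with $N$. Fix $\gamma$ and the parameters of Lemma 5, and put $U(\sigma)=\sum_vm_v(\sigma)^2$.

**Lemma 6.** *There is a number $u\in[0,1]$, independent of $N$ and $\Delta$, such that $|U(\sigma^1)/N-u|\le4\gamma$ with high probability.*

The idea is that, if two values of $U/N$ were possible, interpolation would let us prescribe them at random on different parts of the formula. Section 4 leaves too few valleys for this. The interpolation is that of Bayati, Gamarnik and Tetali [20]. Its use to compare different local structures is related to [21].

### 5.1. Subadditivity

Declare each variable *closed* with a small probability $\rho$, independently, and *open* otherwise. The *base* $B_N$ consists of all the variables, with these labels, and of the clauses that contain a closed variable. Given $B_N$, the remaining clauses form a Poisson formula on the open variables.

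The exploration of a component of $B_N$ is dominated by a branching process with two types. Its mean offspring numbers are $O(\rho)$, except for the number of open children of a closed variable, which is $O(1)$. The leading eigenvalue is $O(\sqrt\rho)$, and we fix $\rho$ so that it is less than one.

Let $|T|$ count the variables and clauses of a component $T$. Let $n_T$ be the number of components isomorphic to $T$, with labels and signs preserved. Subcriticality and the law of large numbers for finite components give constants $\pi_T$, with $\sum_T|T|\pi_T<\infty$, such that

$$\mathbb E\sum_T|T|^2n_T\le CN,\qquad\mathbb E\sum_T|T|\,\Big|\frac{n_T}N-\pi_T\Big|\to0.\tag{20}$$

Define

$$\omega_v=\rho^{-|I_v|}\,\mathbf 1\{v\text{ is regular and all of }I_v\text{ is closed}\},\qquad\tilde U(\sigma)=\sum_v\omega_v\,m_v(\sigma)^2.$$

The term of $v$ is determined by its component in $B_N$ and the spins on that component. Given $\Phi$ and $\sigma^1$, the variable $\tilde U(\sigma^1)$ has mean $U(\sigma^1)$ and variance $O(N)$.

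For any base $B$ with $n$ open variables, and $|s|\le1$, put

$$\mathcal E(B,s)=\mathbb E\min_\sigma\,(H_B+s\tilde U+H').$$

Here $H_B$ is the energy of $B$, and $H'$ is that of a Poisson$(\alpha'n)$ number of uniform clauses on the open variables, with $\alpha'=\alpha(1-\rho)^{K-1}$. We also allow $s$ to differ between components. Then

$$\mathcal E(B_1\sqcup B_2;s_1,s_2)\le\mathcal E(B_1,s_1)+\mathcal E(B_2,s_2).\tag{21}$$

To see this, interpolate linearly between the clause intensities of the two separate systems and those of the joint system. Adding a clause to a real Hamiltonian $W$ raises its minimum by

$$\int_0^1\mathbf 1\{\text{the clause is violated by every }\sigma\text{ with }W(\sigma)\le\min W+t\}\,dt.$$

Suppose that these assignments all agree on exactly $z_i$ of the $n_i$ open variables of $B_i$. The derivative along the interpolation is then an average of

$$\alpha'2^{-K}\Big[(n_1+n_2)\Big(\frac{z_1+z_2}{n_1+n_2}\Big)^K-n_1\Big(\frac{z_1}{n_1}\Big)^K-n_2\Big(\frac{z_2}{n_2}\Big)^K\Big].$$

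This is nonpositive by convexity, which proves (21).

Adding or removing a component $T$ changes $\mathcal E$ by at most $C|T|$. Indeed, its own energy is $O(|T|)$, and the two Poisson formulas can be coupled to differ in $O(|T|)$ clauses on average.

Let $B^{(x)}$ contain $\lfloor x\pi_T\rfloor$ copies of each $T$. Comparing $B^{(x)}$ with $\lfloor x/y\rfloor$ copies of $B^{(y)}$, the last remark and (21) give

$$\limsup_{x\to\infty}\frac{\mathcal E(B^{(x)},s)}x\le\frac{\mathcal E(B^{(y)},s)}y+o(1)\qquad\text{as }y\to\infty.$$

Hence $e(s)=\lim_x\mathcal E(B^{(x)},s)/x$ exists. By (20),

$$\frac1N\min_\sigma\,(H+s\tilde U)\to e(s)\tag{22}$$

in expectation, since the true intensity of the open clauses differs from $\alpha'n$ by $o(N)$ on average. The convergence also holds in probability. Adding a clause or changing a label changes the minimum by $O(1)$, so its variance is $O(N)$.

### 5.2. Proof of Lemma 6

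Give each component of $B_N$ an independent uniform sign. Let $\chi_v$ be the sign of the component of $v$, and put $\tilde U^\chi=\sum_v\chi_v\omega_vm_v^2$. The components of either sign have asymptotic frequencies $\pi_T/2$. By (21),

$$\mathbb E\min_\sigma\,(H+s\tilde U^\chi)\le\frac N2\big(e(s)+e(-s)\big)+o(N).\tag{23}$$

We bound the left side from below for small $s>0$, with constants independent of $s$. Since $|\tilde U^\chi|\le CN$, a minimizer has $H\le E_0+CsN$. By Lemma 3, with high probability it lies in one of at most $e^{C'sN}$ valleys, whose list depends only on $\Phi$. If it lies in $V$, Lemma 5 gives

$$|\tilde U^\chi|\le\Big|\sum_v\chi_v\omega_v(m_v^V)^2\Big|+\sum_{v\in\mathcal B_L(V)}\omega_v+C\sqrt s\,N.$$

Given $\Phi$ and the labels, the first sum is centred and sub-Gaussian, with variance parameter at most $C\sum_T|T|^2n_T$. By (20), the expected maximum of its absolute value over the valleys is at most $C\sqrt s\,N$.

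Given $\Phi$, the second sum has mean at most $\gamma N$, and it changes by $O(1)$ when one label changes. By the bounded differences inequality, its expected maximum is at most $\gamma N+C\sqrt s\,N$. The exceptional events contribute $o(N)$. Thus the left side of (23) is at least

$$Ne(0)-sN(\gamma+C\sqrt s)-o(N).$$

For a small fixed $s$ we conclude that

$$\frac{2e(0)-e(s)-e(-s)}s\le3\gamma.\tag{24}$$

Now use $\sigma^1$ as a trial assignment in (22), at $s$ and at $-s$. Since $H(\sigma^1)\le E_0+\Delta$,

$$\frac{e(s)-e(0)}s-o(1)\le\frac{\tilde U(\sigma^1)}N\le\frac{e(0)-e(-s)}s+o(1)$$

in probability. By (24), the limiting interval has length at most $3\gamma$. It is deterministic and does not depend on $\Delta$. Since $\tilde U(\sigma^1)-U(\sigma^1)=o(N)$ in probability, the lemma follows. ∎

### 5.3. Proof of Theorem 2(a)

In this subsection, the constants in $O(\gamma)$ are absolute.

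An assignment $\sigma\in\mathcal S$ is a local minimizer at all but $o(N)$ variables. Indeed, with high probability all balls of a fixed radius have $o(N)$ variables. A linear number of failures would thus include $\Delta+1$ that can be repaired independently, giving an energy below $E_0$.

Take regular variables $v,v'$ such that no clause meets both $I_v$ and $I_{v'}$. Condition on the spins outside $I_v\cup I_{v'}$ and on local minimality at $v$ and $v'$. The two restrictions are then independent uniform local minimizers, so the conditional mean of $\sigma_v\sigma_{v'}$ is $m_v(\sigma)m_{v'}(\sigma)$. The same argument applies to a single variable.

Let $V$ be the dominant valley in (15). By Lemma 5, with high probability,

$$\frac1N\sum_v\big|\langle\sigma_v\rangle-m_v^V\big|=O(\gamma),\qquad\frac1{N^2}\sum_{v,v'}\big|\langle\sigma_v\sigma_{v'}\rangle-m_v^Vm_{v'}^V\big|=O(\gamma).$$

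Lemmas 5 and 6 also give $N^{-1}\sum_v(m_v^V)^2=u+O(\gamma)$. Therefore

$$\langle R_{12}\rangle=\frac1N\sum_v\langle\sigma_v\rangle^2=u+O(\gamma),\qquad\langle R_{12}^2\rangle=\frac1{N^2}\sum_{v,v'}\langle\sigma_v\sigma_{v'}\rangle^2=u^2+O(\gamma).$$

It follows that $\limsup_N\mathbb E\langle(R_{12}-u)^2\rangle=O(\gamma)$. By the triangle inequality in $L^2$, the numbers $u=u(\gamma)$ converge to a limit $q$ as $\gamma\to0$. This limit does not depend on $\Delta$, and $\mathbb E\langle(R_{12}-q)^2\rangle\to0$. ∎

## 6. Conclusion

For large $K$ and in the range (3), random $K$-SAT shares one feature with the DREM: distant valleys have exactly the same minimal energy with a probability that does not vanish. Their weights behave differently. The stars of section 2 supply arbitrarily weak entropic interactions, which prevent a finite number of valleys from sharing the measure. As there are only finitely many low valleys, one of them dominates, and the overlap converges to a constant.

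The first part of this argument holds for every $K$ and every density. We have not proved the prediction of [4] for small $K$, or for unsatisfiable densities outside (3). In those cases Theorem 1 shows that a nontrivial overlap distribution within a sample would require infinitely many ground state valleys in the limit. It would also be interesting to treat $\pm J$ spin glasses, where the stars used here have no direct counterpart.
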